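\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}\usepackage{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}\newcommand{\Or}{\mathcal O}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\diag}{\operatorname{diag}}

\title{Constrained Equilibrium Causal Games:\\ Corner Solutions, Shifts, and the Identifiability of\\ Nonlinear Cyclic Latent States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
Outputs, efforts and firing rates cannot be negative. We show that this constraint changes what can be learned about a feedback system observed through an unknown sensor. Without it, additive shift interventions reveal nothing about the latent interactions, however many are applied. With it, $d$ shifts can identify a $d$-player game completely.

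The latent state is the unique solution of $V_j=\max\{0,f_j(V_{-j})+U_j\}$, $j=1,\dots,d$. The responses $f_j$ are unknown continuous functions on an unknown, possibly cyclic graph, and the sensor is an unknown homeomorphism. Up to relabelling and units, we identify the latent state, the sensor, the graph, the responses, and the effects of all well-posed hard interventions. For Gaussian shocks with arbitrary hidden correlation, any $d$ linearly independent shifts suffice, with unknown targets and sizes. For independent shocks with unknown strictly log-concave laws and a mild tail condition, one unknown shift per player suffices. Neither result assumes genericity or faithfulness. For smooth shock densities, $d-2$ shifts never identify the state, and for independent Gaussian shocks the exact count is $d-1$.

Part of the game survives with no intervention at all. One observational law identifies a linear Gaussian game under linear sensing. With independent shocks and smooth nonlinear sensing, it identifies all principal minors of the response Jacobian at the origin.
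\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Motivation and setting.}
\citet{DN26} ask when the equilibrium state of a game, and the interactions behind it, can be recovered through unknown sensors. For linear games and linear sensors they obtain a sharp answer. Passive data and shifts leave the interaction matrix free, while $d-1$ or $d$ mechanism interventions identify it from aligned response maps. For nonlinear sensors they identify independent blocks of shocks. They leave open which further restrictions would recover the equilibrium components, the structure inside a component, and the division between sensor and interactions.

The difficulty is simple to describe. Suppose that $V=f(V)+U+\tau$ and $X=h(V)$, where $\tau$ is a shift such as a tax or subsidy. With $F=\mathrm{id}-f$,
\begin{equation}\label{eq:absorb}
X=(h\circ F^{-1})(U+\tau).
\end{equation}
A model with no interactions and sensor $h\circ F^{-1}$ therefore fits every shifted environment. Even exact knowledge of the shocks would say nothing about $f$.

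Equation~\eqref{eq:absorb} presumes an interior equilibrium. In many games a player with a bad enough shock does nothing: a generator shuts down, a firm produces zero, or a contributor free-rides. We prove that these corner solutions remove the obstruction, even when both the game and the sensor are nonparametric. The sensor need not report who is idle, and the probability that anyone is idle may be arbitrarily small.

\paragraph{Two things that corners reveal.}
The first is the direction of each player's own shock. When player $j$ is idle, a whole ray of values of $U_j$ produces the same observation. Likelihood ratios between environments average over that ray, so they jump at the boundary of the state space. No homeomorphic sensor can remove the jumps.

The second is the game itself. The shocks at which everyone is active form a region whose $j$th wall consists of the shocks at which player $j$ is about to drop out. We show that these $d$ walls determine all $d$ response functions, on any graph. Once the shocks and their walls are recovered, nothing is left to identify.

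\paragraph{Contributions and scope.}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item The walls of the active region determine the game, with a stability bound under contraction (\Cref{thm:rigid}).
\item Shifts alone identify the latent state, the sensor, the graph and the nonlinear responses (\Cref{thm:main}, the main result). This holds for correlated Gaussian shocks with $d$ unknown multi-target shifts, and for independent log-concave shocks with $d$ unknown single-target shifts. It also holds for nonparametric dependent shocks when a known shift varies continuously.
\item At most one of the $d$ shifts can be saved. One can be saved for independent Gaussian shocks, and none of the single-target shifts can be dropped in the log-concave class (\Cref{thm:count}).
\item Passive data identify linear Gaussian games under linear sensing, and feedback gains under smooth nonlinear sensing (\Cref{thm:passive}). A short separate argument proves the uniqueness conjecture of \citet{DN26} for symmetric interactions (\Cref{prop:sym}).
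\end{enumerate}
All results concern population distributions.

\paragraph{Roadmap.}
\Cref{sec:related} discusses earlier work. \Cref{sec:game,sec:model} set up the game and the data. \Cref{sec:id} states the results, \Cref{sec:algo} gives the reconstruction, and \Cref{sec:limits} lists what remains open. Proofs are in \Cref{app:proofs}.

\section{Related work}\label{sec:related}

\textbf{Cyclic models.}
The starting point is \citet{DN26}. Their impossibility results concern unconstrained actions and are consistent with ours. \citet{Dai26} characterize distributional equivalence of linear non-Gaussian cyclic models with latent variables. When the causal variables are observed, shifts are used for linear cyclic models by \citet{Rot15}, and soft interventions for nonlinear ones by \citet{Tur26}.

\textbf{Interventional representation learning (acyclic).}
Under nonlinear mixing, one perfect intervention per node identifies a linear Gaussian model \citep{Buc23}, and two per node identify a nonparametric one \citep{vK23,Var24}. With soft interventions and nonparametric mixing, \citet{JS24} and \citet{Ng25} recover the graph, but each variable only up to mixing with certain of its parents. These results assume acyclicity and independent noises. Support geometry has been used under linear or polynomial mixing \citep{Plu02,Ahu23}, and branch boundaries under piecewise affine mixing \citep{Wu26}. Our model class differs from these because the latent variables are censored inside the feedback loop. We know of no earlier result that identifies nonlinear cyclic mechanisms through a nonparametric sensor from shifts.

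\textbf{Nonlinear ICA.}
Recovering sources from likelihood ratios is a standard idea \citep{HM16,Khe20}, and our proofs begin with it. The lower bound in \Cref{thm:count}(a) uses measure-preserving flows, as in \citet{HP99} and \citet{DN26}. The new steps are the use of boundary jumps and the passage from sources to causal variables.

\textbf{Binding constraints and simultaneous equations.}
With linear responses, our game is the simultaneous Tobit model \citep{Ame74,GLM80} and the network game of \citet{BKD14}. The closest precedent for our principle is \citet{Mav21}, who shows that a lower bound on the interest rate can identify causal effects in an observed linear Gaussian system. \Cref{thm:passive}(a) is a version of that observation with many constraints and an unknown sensor. Continuously varying shifters identify observed nonparametric simultaneous equations \citep{Mat08,BH18}, and the first step of our proof for class (N) is of that kind. These papers observe the endogenous variables, so the separation of $h$ from $f$ does not arise.

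\section{The constrained game (the object)}\label{sec:game}

Let $d\ge2$ and $\Or=[0,\infty)^d$, with interior $\Or^\circ$. For $S\subseteq[d]$, the face $\Or_S$ consists of the $v\in\Or$ that vanish outside $S$, and $\Or_S^\circ$ consists of those whose support is exactly $S$. The facet on which $j$ is idle is $E_j=\Or_{[d]\setminus j}$, and $E_j^\circ=\Or^\circ_{[d]\setminus j}$. We write $v^{(j)}$ for $v$ with its $j$th entry set to zero, and $e_j$ for the $j$th unit vector.

\begin{definition}[Constrained game]\label{def:game}
A \emph{game} is a continuous map $f:\Or\to\R^d$ such that $f_j$ does not depend on $v_j$. Its graph has an edge $i\to j$ when $f_j$ depends on $v_i$. An equilibrium at the shock $u\in\R^d$ is a solution of
\begin{equation}\label{eq:eq}
v_j=\max\{0,\ f_j(v)+u_j\},\qquad j\in[d].
\end{equation}
All games are assumed \emph{well posed}: for every $S$ and $u$, the equations with $j\in S$ have exactly one solution in $\Or_S$. The solution for $S=[d]$ is denoted $V(u)$.
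\end{definition}

Put $F(v)=v-f(v)$. Then \eqref{eq:eq} is equivalent to
\begin{equation}\label{eq:comp}
u_j=F_j(v)\ \text{ if }v_j>0,\qquad u_j\le F_j(v)\ \text{ if }v_j=0 .
\end{equation}

These are the Nash conditions for payoffs $v_j(f_j(v)+u_j)-v_j^2/2$. Nonquadratic own costs are covered too. If marginal cost is a homeomorphism of $[0,\infty)$, measure each action by its marginal cost and absorb the change of coordinates into $f$ and the sensor. Well-posedness holds if the graph is acyclic or if $f$ is a contraction in the maximum norm. For $f(v)=Bv$ it holds exactly when all principal minors of $I-B$ are positive \citep{STW58}.

\section{The latent generative model}\label{sec:model}

\begin{definition}[Latent constrained game]\label{def:model}
A \emph{model} consists of a game $f$ and the following objects.
\begin{itemize}[leftmargin=1.4em,itemsep=1pt]
\item \textbf{Shocks.} The vector $U$ has a positive continuous density $g$ on $\R^d$. The integrals $G^{[j]}(u)=\int_0^\infty g(u-te_j)\,dt$ are finite and continuous, as is automatic for Gaussian and product densities.
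\item \textbf{Sensor.} The map $h$ is a homeomorphism from $\Or$ onto a set $\mathcal X\subseteq\R^p$.
\item \textbf{Environments.} Environment $k$ has a shift $\tau_k\in\R^d$, with $\tau_0=0$. The law of $V(U+\tau_k)$ is $P_k$.
\end{itemize}
The data are the laws $h_*P_k$. Observations are not paired across environments.
\end{definition}

\begin{definition}[Recovery equivalence]\label{def:equiv}
Two models, the second marked by tildes, are \emph{data-equivalent} if they have the same $\mathcal X$ and the same data. We then write $\phi=\tilde h^{-1}\circ h$. They are \emph{equivalent} ($\simeq$) if in addition
\[
\phi(v)=Av,\qquad \tilde f(Av)=Af(v)-c\qquad(v\in\Or),
\]
where $c\in\R^d$ and $A$ is a \emph{positive monomial} matrix: $Ae_j=\lambda_je_{\pi(j)}$ for a permutation $\pi$ and numbers $\lambda_j>0$.
\end{definition}

Equivalent models differ in the names of the players, the units of the actions, and constants moved between $f$ and $U$. Their graphs are isomorphic. The set $\mathcal X$ determines $d$. If $\mathcal X$ is closed, it is the support of the data and need not be given.

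\begin{definition}[Information classes]\label{def:classes}\leavevmode
\begin{itemize}[leftmargin=2.4em,itemsep=2pt]
\item[(G)] $U$ is Gaussian with unknown mean and unknown nonsingular covariance. The shifts are unknown and span $\R^d$.
\item[(L)] The $U_j$ are independent, with unknown strictly log-concave densities $g_j$ and distribution functions $G_j$. The hazard rates $\eta_j=g_j/(1-G_j)$ satisfy $\log\eta_j(t)=o(t)$ as $t\to\infty$. There are $d$ shifted environments, each moving a different single player by a nonzero amount. Targets and amounts are unknown.
\item[(N)] The density $g$ is unknown and $C^2$, and the Hessian of $\log g$ is nonsingular on a dense set. The shifts are known and fill an open neighbourhood $T$ of $0$.
\end{itemize}
\end{definition}

Classes (G) and (N) allow hidden confounding. Class (L) includes Gaussian and logistic shocks, and densities proportional to $\exp(-|t|^\alpha)$ for every $\alpha>1$. No class places a further restriction on $f$ or $h$.

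\section{Identifiability of the latent state}\label{sec:id}

\subsection{What the sensor cannot hide}

The equilibrium law puts mass on every face.

\begin{lemma}[Laws on the faces]\label{lem:faces}
For each $S$, the equilibrium of the subgame on $S$ is continuous in $u_S$. The map $F_S=(F_j)_{j\in S}$ is a homeomorphism from $\Or_S$ onto a closed subset of $\R^S$, and $F_S(\Or_S^\circ)$ is open. Let $\nu_S$ be the pullback of Lebesgue measure to $\Or_S^\circ$ by $F_S$, with $\nu_\emptyset$ a unit mass. On $\Or_S^\circ$,
\begin{equation}\label{eq:face}
\frac{dP_k}{d\nu_S}(v)=\int_{\Or_{[d]\setminus S}}g\bigl(F(v)-\tau_k-t\bigr)\,dt ,
\end{equation}
where for $S=[d]$ the integral means evaluation at $t=0$. For independent shocks, in the coordinates $w_j=G_j(F_j(v))$, the restriction of $P_0$ to $\Or_S^\circ$ is
\begin{equation}\label{eq:rank}
\Bigl(\prod_{j\notin S}w_j\Bigr)\,dw_S .
\end{equation}
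\end{lemma}

Define continuous functions on $\Or$ by
\[
\ell_k(v)=\log\frac{g(F(v)-\tau_k)}{g(F(v))},\qquad
J_{k,j}(v)=\log\frac{G^{[j]}(F(v)-\tau_k)}{G^{[j]}(F(v))}-\ell_k(v).
\]
By \eqref{eq:face}, $\log(dP_k/dP_0)$ equals $\ell_k$ on $\Or^\circ$ and $\ell_k+J_{k,j}$ on $E_j^\circ$. Thus $J_{k,j}$ is the jump that occurs when player $j$ becomes idle.

\begin{lemma}[Ratios and jumps are invariant]\label{lem:inv}
For data-equivalent models put $\Gamma_{ij}=E_i^\circ\cap\phi^{-1}(E_j^\circ)$. Then $\phi(\Or^\circ)=\Or^\circ$, the sets $\Gamma_{ij}$ are open in $\partial\Or$, their union is dense in $\partial\Or$, and
\[
\tilde\ell_k\circ\phi=\ell_k\ \text{ on }\Or,\qquad \tilde J_{k,j}\circ\phi=J_{k,i}\ \text{ on }\Gamma_{ij}.
\]
If $\pi$ is a permutation and $\Gamma_{ij}=\emptyset$ whenever $j\ne\pi(i)$, then $\phi(E_i)=E_{\pi(i)}$ for every $i$.
\end{lemma}

\subsection{The boundary determines the game}

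Call $F(E_j)\subset\R^d$ the $j$th \emph{wall}. The next theorem uses the walls only as sets, without their parametrization by $v$.

\begin{theorem}[Boundary rigidity]\label{thm:rigid}
Let $f$ and $\tilde f$ be games.
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2em,itemsep=2pt]
\item If $F(E_j)=\tilde F(E_j)$ for every $j$, then $f=\tilde f$.
\item Suppose that $\tilde f$ is $q$-Lipschitz in the maximum norm, with $q<1$. Let $\varepsilon_r$ bound the Hausdorff distance, in that norm, between $F(\Or_S)$ and $\tilde F(\Or_S)$ for all $|S|=r$. Then
\[
\sup_{v\in\Or}\|f(v)-\tilde f(v)\|_\infty\le\frac1{1-q}\sum_{r=0}^{d-1}\Bigl(\frac q{1-q}\Bigr)^{d-1-r}\varepsilon_r .
\]
\end{enumerate}
\end{theorem}

For $q<1/2$ the bound is at most $\max_r\varepsilon_r/(1-2q)$, whatever the number of players. Errors on faces with many idle players are then discounted geometrically.

\begin{corollary}[From shocks to the causal state]\label{cor:reduce}
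Suppose that two data-equivalent models satisfy $\tilde F\circ\phi=AF+c$ and $\phi(E_j)=E_{\pi(j)}$ for all $j$, where $A$ is positive monomial with permutation $\pi$. Then $\phi(v)=Av$, and the models are equivalent.
\end{corollary}

By \eqref{eq:absorb}, the corollary has no analogue for unconstrained games.

\subsection{Identification from shifts}

\begin{theorem}[Shifts identify nonlinear cyclic latent games]\label{thm:main}
Let two data-equivalent models both belong to \textup{(G)}, both to \textup{(L)}, or both to \textup{(N)}. Then they are equivalent. Thus the latent state, the sensor, the response functions and the graph are identified up to $\simeq$.

In \textup{(G)} and \textup{(L)}, moreover, $\tilde\tau_k=A\tau_k$, and the shocks can be coupled so that the baseline structural equations of the two models coincide under $v\mapsto Av$. Hence the models agree on the joint law of the observations before and after any well-posed intervention that clamps a set of players.
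\end{theorem}

The theorem holds for every model in each class. It covers downstream components and edges within feedback components, and it separates the sensor from the interactions. For constrained games, this answers the nonlinear identification question of \citet{DN26}, and it does so without their assumption of linear responses. Hard interventions are predicted although none is performed.

\begin{remark}[Sensor noise]
Suppose that the sensor images are closed and that we observe $h(V)+\epsilon$. Let $\epsilon$ be independent centred Gaussian noise, with an unknown covariance $\Xi$ common to all environments. The conclusions are unchanged. Indeed, if $\xi^\top\Xi\xi<\xi^\top\tilde\Xi\xi$ for some $\xi$, characteristic functions show that the law of $\xi\cdot h(V)$ is a convolution with a nondegenerate Gaussian. This is impossible, since $V$ has an atom at $0$. By symmetry $\Xi=\tilde\Xi$, and deconvolution gives data-equivalence.
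\end{remark}

\subsection{Intervention requirements}

\begin{theorem}[Number of shifts]\label{thm:count}\leavevmode
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2em,itemsep=2pt]
\item \textbf{Necessity.} Suppose that $g$ is $C^\infty$ and there are at most $d-2$ shifted environments, or that $g$ is Gaussian and the shifts span at most $d-2$ dimensions. Then some change of the sensor alone gives a data-equivalent model that is not equivalent.
\item \textbf{Attainment.} Consider models with independent Gaussian shocks and $d-1$ shifted environments, each moving a different single player by a nonzero amount. Means, variances, targets and amounts are unknown. Data-equivalent models of this kind are equivalent.
\item \textbf{Unknown shock laws.} The statement for \textup{(L)} in \Cref{thm:main} fails if one shifted environment is omitted.
\end{enumerate}
\end{theorem}

For independent Gaussian shocks, the minimal number of shifts is therefore exactly $d-1$. Any player may be left out, regardless of its position in the graph.

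\subsection{Passive data}

\begin{theorem}[Identification from the baseline law]\label{thm:passive}
Suppose that only environment $0$ is observed. In each part, both the true model and the alternatives satisfy the stated hypotheses.
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2em,itemsep=2pt]
\item \textbf{Linear sensing.} Let $f(v)=Bv$ and $h(v)=Hv$, with $H$ of full column rank. Let $U$ be Gaussian with unknown mean and unknown nonsingular covariance. Then $(H,B)$ is identified up to $\simeq$.
\item \textbf{Nonlinear sensing.} Let $f$ and $h$ extend to $C^1$ maps near $\Or$, with $Dh$ of full column rank on $\Or$. Let the shocks be independent with unknown densities. Put $B=Df(0)$, and assume that $I-B$ has positive principal minors. Then all these minors are identified, up to one relabelling of the players.
\end{enumerate}
\end{theorem}

In (a), neither the rotation of Gaussian sources nor the change of latent frame found by \citet{DN26} survives. In (b), the state itself need not be identified, by \Cref{thm:count}(a). The minors nevertheless give the spectrum of $B$ and every loop gain $B_{ij}B_{ji}$.

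For a linear weighted potential game they give more. There $DB$ is symmetric for some positive diagonal $D$, so the rescaled matrix $D^{1/2}BD^{-1/2}$ has entries $\pm\sqrt{B_{ij}B_{ji}}$. If the actions are known to be all complements or all substitutes, one observational law identifies the whole interaction matrix up to labels and units, through any sensor allowed in (b).

Potential structure also has a passive consequence for unconstrained, observed games. \citet{DN26} prove that a stable symmetric $B$ is determined by the covariance for two players, and conjecture this for more. The following statement, which is independent of the rest of the paper, settles the conjecture.

\begin{proposition}[Symmetric interactions]\label{prop:sym}
Every $\Sigma\succ0$ equals $(I-B)^{-1}\Omega(I-B)^{-1}$ for exactly one pair with $\Omega$ diagonal, $B$ symmetric with zero diagonal, and $I-B\succ0$. In particular, at most one symmetric zero-diagonal $B$ with spectral radius below one is compatible with $\Sigma$.
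\end{proposition}

\section{Algorithms}\label{sec:algo}

\textbf{Two players.} The walls are the curves
\[
\{(v_1-f_1(0),\,-f_2(v_1)):v_1\ge0\},\qquad\{(-f_1(v_2),\,v_2-f_2(0)):v_2\ge0\}.
\]
They meet at $-f(0)$. Measured from that point, they are reflected graphs of the two response functions.

\textbf{General reconstruction.} Intersections of walls give $F(\Or_S)$ for every $S\ne[d]$. To evaluate $F$ at a point $v$ with support $S$:
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt]
\item For $i\in S$, compute $F_i(v)=v_i+F_i(v^{(i)})$ recursively.
\item If $S\neq[d]$, read the other coordinates from the unique point of $F(\Or_S)$ with these $S$-coordinates.
\end{enumerate}
The recursion visits the $2^{|S|}$ vertices of the box $[0,v]$. Then $f=\mathrm{id}-F$. The proof of \Cref{thm:main} shows that the data determine the walls and the shock map $F\circ h^{-1}$, up to labels, units and constants. Composing that map with $F^{-1}$ returns the latent state.

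\section{Limitations and broader impacts}\label{sec:limits}

\textbf{Limitations.}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{Constraints.} Every player has a bound that binds with positive probability, and equilibria are unique. We do not resolve nonlinear identification for unconstrained games. There, \eqref{eq:absorb} rules out any solution by shifts.
\item \textbf{Additive form.} The identity $F_j(v)=v_j+F_j(v^{(j)})$ is essential. If $F$ in \eqref{eq:comp} were unrestricted, composing both $F$ and $h$ with a face-preserving homeomorphism would leave the data unchanged.
\item \textbf{Statistical cost.} Rarely binding constraints supply few informative observations, and homeomorphic sensors admit no uniform modulus of continuity. \Cref{thm:rigid}(b) controls only the step from the images of the faces to the responses. We give no sample-complexity bound and report no experiments.
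\end{enumerate}

\paragraph{Open questions.}
Do $d-1$ linearly independent shifts always suffice for correlated Gaussian shocks? What is identified when only some players are constrained? What are the optimal estimation rates for smooth sensors and responses?

\paragraph{Broader impacts.}
Taxes and subsidies are often easier to vary than actions are to dictate, and the results show that they can carry the same causal information. They also suggest that observations at a bound should be kept rather than discarded as censored. Any application should first assess the additive form.

\appendix
\section{Proofs}\label{app:proofs}

Throughout, $\Phi$ is the standard normal distribution function and $\gamma$ is the standard Gaussian density on $\R^d$.

\paragraph{\Cref{lem:faces}.}
For $y\in\R^S$, let $y_+\in\Or_S$ be its positive part, padded with zeros, and put $N_S(y)=y-f_S(y_+)$. The map $y\mapsto y_+$ is a bijection from $N_S^{-1}(u_S)$ onto the equilibria of the subgame, with inverse $v\mapsto f_S(v)+u_S$. By well-posedness, $N_S$ is a continuous bijection of $\R^S$. By invariance of domain it is a homeomorphism. The equilibrium is $(N_S^{-1}(u_S))_+$, and $N_S=F_S$ on $\Or_S$. This proves the topological statements.

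By \eqref{eq:comp}, the shocks that produce $v\in\Or_S^\circ$ are the points $F(v)-t$ with $t\in\Or_{[d]\setminus S}$. Their $S$-coordinates determine $v$. Fubini's theorem gives \eqref{eq:face}, and \eqref{eq:rank} follows for a product density. \qed

\paragraph{\Cref{lem:inv}.}
The homeomorphism $\phi$ preserves $\Or^\circ$ and $\partial\Or$ by invariance of domain. The sets $E_i^\circ$ are open in $\partial\Or$ and have dense union. The same holds for their preimages, and hence for the $\Gamma_{ij}$.

Since $\phi_*P_k=\tilde P_k$ for all $k$, likelihood ratios correspond almost everywhere. Thus $\tilde\ell_k\circ\phi=\ell_k$ holds $P_0$-almost everywhere on $\Or^\circ$, and $(\tilde\ell_k+\tilde J_{k,j})\circ\phi=\ell_k+J_{k,i}$ holds $P_0$-almost everywhere on $\Gamma_{ij}$. By \Cref{lem:faces}, every nonempty relatively open subset of an open face has positive mass. Continuity therefore gives both identities everywhere on these sets, and extends the first to $\Or$.

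Under the last hypothesis, $\Gamma_{i,\pi(i)}$ is dense in both of the closed sets $E_i$ and $\phi^{-1}(E_{\pi(i)})$, so they are equal. \qed

\paragraph{\Cref{thm:rigid}.}
Because $f_i$ does not depend on $v_i$,
\begin{equation}\label{eq:rec}
F_i(v)=v_i+F_i(v^{(i)}).
\end{equation}

\emph{(a)} Both $F$ and $\tilde F$ are injective. For $S\ne[d]$ we therefore have
\[
F(\Or_S)=\bigcap_{j\notin S}F(E_j)=\tilde F(\Or_S).
\]
We prove $F=\tilde F$ on $\Or_S$ by induction on $|S|$. For $S=\emptyset$ this is the displayed identity. Let $v\in\Or_S$. For $i\in S$, the point $v^{(i)}$ lies in $\Or_{S\setminus i}$, so \eqref{eq:rec} and the induction hypothesis give $F_S(v)=\tilde F_S(v)$. If $S=[d]$ we are done. Otherwise $F(v)=\tilde F(\tilde v)$ for some $\tilde v\in\Or_S$. Then $\tilde F_S(\tilde v)=\tilde F_S(v)$, and $\tilde v=v$ by \Cref{lem:faces}.

\emph{(b)} Let $b_r$ be the supremum of $|f_j(v)-\tilde f_j(v)|$ over $|S|=r$, $v\in\Or_S$ and $j\notin S$. Put $b_{-1}=0$. Given such $S,v,j$, choose $\tilde v\in\Or_S$ with $\|\tilde F(\tilde v)-F(v)\|_\infty\le\varepsilon_r$; this is possible because $\tilde F(\Or_S)$ is closed. By \eqref{eq:rec}, $\|F_S(v)-\tilde F_S(v)\|_\infty\le b_{r-1}$. Hence
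\[
(1-q)\|\tilde v-v\|_\infty\le\|\tilde F_S(\tilde v)-\tilde F_S(v)\|_\infty\le\varepsilon_r+b_{r-1}.
\]
Since $v_j=\tilde v_j=0$, we also have $|f_j(v)-\tilde f_j(v)|\le\varepsilon_r+q\|\tilde v-v\|_\infty$. So $b_r\le(\varepsilon_r+qb_{r-1})/(1-q)$. Iterate, and note that $b_{d-1}=\sup\|f-\tilde f\|_\infty$. \qed

\paragraph{\Cref{cor:reduce}.}
Put $\hat f(v)=A^{-1}(\tilde f(Av)+c)$ and $\hat\phi=A^{-1}\phi$. Then $\hat f$ is a well-posed game, $\hat F\circ\hat\phi=F$, and $\hat\phi(E_j)=E_j$. So $\hat F$ and $F$ have the same walls. \Cref{thm:rigid}(a) gives $\hat F=F$, and injectivity gives $\hat\phi=\mathrm{id}$. \qed

\paragraph{\Cref{thm:main}, class (G).}
Let $U$ have mean $\mu$, and choose $W$ with $W(U-\mu)\sim N(0,I)$. Put
\[
z(v)=W(F(v)-\mu),\qquad\theta_k=W\tau_k,\qquad n_j=We_j/\|We_j\|,
\]
and likewise in the second model. Then $\ell_k=\theta_k\cdot z-\|\theta_k\|^2/2$.

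\emph{Step 1: the interior leaves a rotation.}
Choose $d$ environments whose $\theta_k$ form a basis. The corresponding vector $(\ell_k)$ has a range with nonempty interior. By \Cref{lem:inv}, the corresponding $\tilde\theta_k$ also form a basis, and $\tilde z\circ\phi=Qz+b$ with $Q$ invertible. Equality of the baseline laws on $\Or^\circ$ gives
\[
|\det Q|\,\gamma(Qz+b)=\gamma(z)
\]
on an open set. Comparing the quadratic exponents shows that $Q$ is orthogonal and $b=0$. Replace $\tilde W$ by $Q^\top\tilde W$. Now $\tilde z\circ\phi=z$, and $\tilde\theta_k=\theta_k$ for all $k$.

\emph{Step 2: the form of the jumps.}
Define
\[
M(s)=\int_0^\infty e^{ts-t^2/2}\,dt=\sqrt{2\pi}\,e^{s^2/2}\Phi(s),\qquad m=\log M,\qquad\Delta_a(s)=m(s-a)-m(s).
\]
For a unit vector $n$ we have $\int_0^\infty\gamma(z-tn)\,dt=\gamma(z)M(z\cdot n)$. Therefore
\begin{equation}\label{eq:jump}
J_{k,j}=\Delta_{\theta_k\cdot n_j}(z\cdot n_j).
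\end{equation}
The function $m$ is analytic. Its first two derivatives are the mean and variance of $N(s,1)$ conditioned to be positive. So $m'>0$, $m''>0$, $m'(-\infty)=0$, and $m'(s)/s\to1$ as $s\to\infty$. It follows that for $a\ne0$ the function $-\Delta_a/a$ is an increasing analytic diffeomorphism from $\R$ onto $(0,\infty)$, asymptotic to $s$ at $+\infty$. Also $\Delta_0=0$.

\emph{Step 3: the jumps fix the directions.}
We claim that $\Gamma_{ij}\ne\emptyset$ implies $n_i=\tilde n_j$. Let $\Gamma$ be a nonempty connected open subset of $\Gamma_{ij}$. Put $a_k=\theta_k\cdot n_i$, $\tilde a_k=\theta_k\cdot\tilde n_j$, $s=z\cdot n_i$ and $\tilde s=z\cdot\tilde n_j$. By \Cref{lem:inv} and \eqref{eq:jump},
\[
\Delta_{a_k}(s)=\Delta_{\tilde a_k}(\tilde s)\quad\text{on }\Gamma,\text{ for every }k.
\]
Hence $a_k$ and $\tilde a_k$ have the same sign or both vanish. Since the $\theta_k$ span $\R^d$, some $a_k$ is nonzero. For each such $k$ we have $\tilde s=\sigma_k(s)$ on $\Gamma$, where $\sigma_k=\Delta_{\tilde a_k}^{-1}\circ\Delta_{a_k}$. This function is analytic on $\R$, and $\sigma_k(t)/t\to a_k/\tilde a_k$ as $t\to\infty$.

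If $s$ is not constant on $\Gamma$, the $\sigma_k$ agree on an interval, and thus on $\R$. All the ratios $a_k/\tilde a_k$ then equal one number $\kappa>0$. So $\theta_k\cdot(n_i-\kappa\tilde n_j)=0$ for every $k$, and the two unit vectors are equal.

If $s$ is constant on $\Gamma$, so is $\tilde s$. The continuous injection $z$ cannot map the $(d-1)$-dimensional manifold $\Gamma$ into an affine space of dimension $d-2$. Hence $n_i=\pm\tilde n_j$, and the agreement of signs gives $n_i=\tilde n_j$.

\emph{Step 4: conclusion.}
For each $i$, some $\Gamma_{ij}$ is nonempty. The $n_i$ are distinct, as are the $\tilde n_j$. So this $j=\pi(i)$ is unique and $\pi$ is a permutation. \Cref{lem:inv} gives $\phi(E_i)=E_{\pi(i)}$. With $A=\tilde W^{-1}W$ and $c=\tilde\mu-A\mu$, Step 1 reads $\tilde F\circ\phi=AF+c$. Step 3 says that $Ae_i$ is a positive multiple of $e_{\pi(i)}$. \Cref{cor:reduce} applies. Finally, $\tilde\tau_k=A\tau_k$, and $AU+c$ has the law of $\tilde U$, which provides the coupling. \qed

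\paragraph{\Cref{thm:main}, class (L).}
Relabel the players so that environment $j$ shifts player $j$ in both models, by $\delta_j$ and $\tilde\delta_j$. Then $\ell_j=\rho_j(F_j)$, where $\rho_j(t)=\log g_j(t-\delta_j)-\log g_j(t)$. By strict log-concavity, $\rho_j$ is strictly increasing if $\delta_j>0$ and strictly decreasing if $\delta_j<0$. The set $I_j=F_j(\Or)$ is an interval, and it is unbounded above by \eqref{eq:rec}.

\emph{Step 1: facets.}
Independence gives $J_{k,j}=0$ for $k\ne j$. The ratio $G_j(t-\delta_j)/G_j(t)$ is a weighted average of $e^{\rho_j}$ over $(-\infty,t)$. So $J_{j,j}$ is nonzero, with sign opposite to that of $\delta_j$. By \Cref{lem:inv}, $\Gamma_{ij}=\emptyset$ for $i\ne j$, the map $\phi$ preserves every facet and hence every face, and $\delta_j\tilde\delta_j>0$.

\emph{Step 2: ranks.}
The identity $\tilde\rho_j(\tilde F_j\circ\phi)=\rho_j(F_j)$ shows that $\tilde w_j\circ\phi=\kappa_j(w_j)$ for a continuous increasing function $\kappa_j$. By \eqref{eq:rank}, every box $\prod_j[a_j,b_j]$ in the open connected set $w(\Or^\circ)$ satisfies
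\[
\prod_j\bigl(\kappa_j(b_j)-\kappa_j(a_j)\bigr)=\prod_j(b_j-a_j).
\]
Varying one side at a time shows that $\kappa_j$ is locally affine on the interval $w_j(\Or^\circ)$, hence affine. Thus $\tilde w_j\circ\phi=\alpha_jw_j+\beta_j$ on $\Or$, with $\alpha_j>0$ and $\prod_j\alpha_j=1$. On $E_j^\circ$, \eqref{eq:rank} gives $(\alpha_jw_j+\beta_j)\prod_{i\ne j}\alpha_i=w_j$, so $\beta_j=0$. Both $w_j$ and $\tilde w_j$ have supremum $1$, so $\alpha_j=1$. Therefore
\[
\tilde F_j\circ\phi=\psi_j(F_j),\qquad\psi_j=\tilde G_j^{-1}\circ G_j ,
\]
where $\psi_j$ is an increasing $C^1$ diffeomorphism of $\R$.

\emph{Step 3: scales.}
Drop the index $j$. For $t\in I$, the identities $\tilde\rho\circ\psi=\rho$ and $(\tilde g\circ\psi)\psi'=g$ give $\tilde g(\psi(t)-\tilde\delta)\psi'(t)=g(t-\delta)$. Integrating from $t$ to $\infty$ yields $\tilde G(\psi(t)-\tilde\delta)=G(t-\delta)$, that is,
\begin{equation}\label{eq:abel}
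\psi(t-\delta)=\psi(t)-\tilde\delta\qquad(t\in I).
\end{equation}
So $\psi'$ has period $p=|\delta|$ on the interior of $I$. We exclude a periodic part by the idea behind the Bohr--Mollerup theorem \citep{Art64}.

Both hazard rates are nondecreasing, because $1/\eta(t)=\int_0^\infty g(t+r)/g(t)\,dr$ and the integrand decreases in $t$. They are related by $\eta=(\tilde\eta\circ\psi)\psi'$. If $\psi'$ is not constant on the interior of $I$, there are interior points $s<t<s+p$ with $\psi'(t)=\kappa\psi'(s)$ and $\kappa>1$. For every $n\ge0$,
\[
\eta(s+(n+1)p)\ge\eta(t+np)=\tilde\eta(\psi(t+np))\,\psi'(t)\ge\kappa\,\tilde\eta(\psi(s+np))\,\psi'(s)=\kappa\,\eta(s+np).
\]
This contradicts $\log\eta(t)=o(t)$. Hence $\psi_j(t)=\lambda_jt+c_j$ on $I_j$, with $\lambda_j>0$. \Cref{cor:reduce} applies, and \eqref{eq:abel} at large $t$ gives $\tilde\delta_j=\lambda_j\delta_j$.

\emph{Step 4: coupling.}
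Take $\tilde U_j=\psi_j(U_j)$. If $U_j\in I_j$, this equals $\lambda_jU_j+c_j$, and the $j$th equations correspond. Otherwise $U_j\le\inf I_j$ and $\tilde U_j\le\inf\tilde I_j$. Since $-f_j(v)=F_j(v^{(j)})\in I_j$, and likewise in the second model, both equations then set the action to zero for all actions of the others. \qed

\paragraph{\Cref{thm:main}, class (N).}
Let $\chi=\tilde F\circ\phi\circ F^{-1}$ on the open connected set $F(\Or^\circ)$. Differentiating $\tilde\ell_\tau\circ\phi=\ell_\tau$ in $\tau$ gives
\[
\nabla\log\tilde g(\chi(u)-\tau)=\nabla\log g(u-\tau)\qquad(\tau\in T),
\]
and a second differentiation equates the Hessians. Fix $u$, and choose $\tau\in T$ at which these Hessians are nonsingular. Applying the displayed identity at $(u+y,\tau+y)$ for small $y$ gives
\[
\nabla\log\tilde g(\chi(u+y)-y-\tau)=\nabla\log\tilde g(\chi(u)-\tau).
\]
Local injectivity of $\nabla\log\tilde g$ and continuity of $\chi$ imply $\chi(u+y)=\chi(u)+y$. So $\chi$ is a translation. After moving a constant between $\tilde f$ and $\tilde U$, we have $\tilde F\circ\phi=F$ on $\Or$. The interior laws and continuity then give $\tilde g=g$ on $F(\Or)-T$.

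Suppose that $v\in\Gamma_{ij}$ with $i\ne j$. By \Cref{lem:inv}, there is $\kappa>0$ with $G^{[i]}=\kappa\tilde G^{[j]}$ on the open set $F(v)-T$. Take a mixed difference with small steps $ae_i$ and $be_j$ at a point $y$ of this set:
\[
\int_0^a\bigl[g(y+se_i+be_j)-g(y+se_i)\bigr]ds=\kappa\int_0^b\bigl[g(y+se_j+ae_i)-g(y+se_j)\bigr]ds .
\]
Dividing by $ab$ and letting $a,b\to0$ gives $\partial_jg=\kappa\,\partial_ig$. So the Hessian of $\log g$ annihilates $e_j-\kappa e_i$ on an open set, contrary to (N). Thus $\phi(E_j)=E_j$ for all $j$, and \Cref{cor:reduce} applies. \qed

\paragraph{\Cref{thm:count}.}
\emph{(a)} The smooth map $u\mapsto(g(u-\tau_k)/g(u))_k$ has rank at most $d-2$. Near a point of $F(\Or^\circ)$ at which its rank is maximal, choose coordinates $x$ in which it does not depend on $x_{d-1},x_d$. Let $q$ be the density of $U$ in these coordinates, and let $\beta$ be a nonzero smooth function with compact support in the chart. The vector field
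\[
\xi=q^{-1}\bigl((\partial_d\beta)\,\partial_{d-1}-(\partial_{d-1}\beta)\,\partial_d\bigr)
\]
satisfies $\operatorname{div}(q\xi)=0$ and annihilates every likelihood ratio. Its flow therefore preserves the law of each $U+\tau_k$. Conjugate a nontrivial flow map by $F$. This gives a homeomorphism $\phi$ of $\Or$ that preserves every $P_k$ and is the identity outside a compact subset of $\Or^\circ$. It is not linear. Take $\tilde h=h\circ\phi^{-1}$.

\emph{(b)} Relabel, rescale and move constants so that, in both models, $U\sim N(0,I)$ and environment $j<d$ shifts player $j$. Step 1 for class (L) applies, because at least one of any two players is shifted. So $\phi$ preserves all faces, and $\delta_j\tilde\delta_j>0$.

\emph{Shifted players.}
Fix $j<d$ and $v\in E_j^\circ$. Write $t=F_j(v)$ and $\delta=\delta_j$. The two models share the numbers
\[
\ell_j=\delta t-\delta^2/2,\qquad\ell_j+J_{j,j}=\log\Phi(t-\delta)-\log\Phi(t).
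\]
Hold the first fixed, so that $t=\ell_j/\delta+\delta/2$. Since $(\log\Phi)'=1/M$, the derivative of the second in $\delta$ is
\[
-\frac{tM(t)-(t-\delta)M(t-\delta)}{\delta\,M(t)M(t-\delta)} .
\]
It is negative, because $sM(s)=M'(s)-1$ is strictly increasing. As $\delta_j$ and $\tilde\delta_j$ have the same sign, they are equal. Hence $\tilde F_j\circ\phi=F_j$ on $\Or$ for $j<d$.

\emph{The unshifted player.}
We prove $\tilde w_d\circ\phi=w_d$ on $\Or_S^\circ$ by induction on $|S|$. If $d\notin S$, this follows from \eqref{eq:rank}, since all other factors and coordinates agree.

Let $d\in S$ and $R=S\setminus d$. The prefactor in \eqref{eq:rank} agrees in the two models. In the coordinates $w_S$ and $\tilde w_S$, the map $\phi$ is therefore a volume-preserving homeomorphism $(y,t)\mapsto(y,\kappa(y,t))$ on the open connected set $\mathcal W=w_S(\Or_S^\circ)$. For any box $Y\times[a,b]\subset\mathcal W$,
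\[
\int_Y|\kappa(y,b)-\kappa(y,a)|\,dy=|Y|\,(b-a).
\]
By continuity, $\kappa$ has slope $\pm1$ in $t$. The sign is locally constant, hence constant on $\mathcal W$.

To find the sign, take $v\in\Or_R^\circ$, and let $v(s)$ be the equilibrium of the subgame on $S$ at the shock $F_S(v)+se_d$. Then $v(s)\to v$ as $s\downarrow0$. For small $s>0$ we have $v(s)\in\Or_S^\circ$. Otherwise $v(s)\in\Or_R^\circ$, and injectivity of $F_R$ would force $v(s)=v$, contrary to \eqref{eq:comp}. The points $\phi(v(s))$ and $\phi(v)$ have the same $\tilde F_R$. If $\tilde F_d(\phi(v(s)))\le\tilde F_d(\phi(v))$, both would be equilibria of the second subgame at the shock $\tilde F_S(\phi(v(s)))$. So the opposite inequality holds, and the slope is $+1$.

Thus $\kappa(y,t)-t$ is constant on each maximal segment of $\mathcal W$ in the $t$-direction. If the segment is all of $(0,1)$, the constant is zero because $\kappa$ takes values in $(0,1)$. Otherwise the segment has an endpoint with $t\in(0,1)$. Since $F_S(\Or_S)$ is closed, this endpoint comes from a point of a smaller face. The induction hypothesis and continuity again make the constant zero. Hence $\tilde F\circ\phi=F$, and \Cref{cor:reduce} applies.

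\emph{(c)} Let $U\sim N(0,I)$, $f_d(v)=-v_1$, and $f_j=0$ for $j<d$. Shift every player except $d$. Put $\psi=\log(\Phi/(1-\Phi))$. In the second model, replace $U_d$ by the logistic variable $\psi(U_d)$ and $f_d$ by $-\psi(v_1)$. In every environment $\tilde V=\phi(V)$, where
\[
\phi(v)=\bigl(v_1,\dots,v_{d-1},\ \psi(v_1+v_d)-\psi(v_1)\bigr).
\]
This homeomorphism of $\Or$ is not linear, and its last coordinate depends on both $v_1$ and $v_d$. Take $\tilde h=h\circ\phi^{-1}$. \qed

\paragraph{\Cref{thm:passive}.}
\emph{(a)} The map $\phi$ is a linear bijection of $\Or$. It permutes the extreme rays, so it is positive monomial. Relabel and rescale so that $\phi=\mathrm{id}$, and use the notation of class (G). Here $\tilde z$ is an invertible affine function of $z$. Comparing interior densities as in Step 1 lets us take $\tilde z=z$.

Let $Z$ be the affine hyperplane containing $z(E_j)$, and let $\omega$ be its unit normal pointing toward $z(\Or^\circ)$. The rays $\{z(v)-tn_j:t\ge0\}$, for $v\in E_j^\circ$, are disjoint and miss $z(\Or^\circ)$. Hence $n_j\cdot\omega>0$, and likewise $\tilde n_j\cdot\omega>0$. The facet density with respect to surface measure on $Z$ is $(n_j\cdot\omega)\gamma(z)M(z\cdot n_j)$. So
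\[
(n_j\cdot\omega)\,M(z\cdot n_j)=(\tilde n_j\cdot\omega)\,M(z\cdot\tilde n_j)
\]
on an open subset of $Z$, and on all of $Z$ by analyticity.

If $z\cdot n_j$ is constant on $Z$, so is $z\cdot\tilde n_j$, and $n_j=\omega=\tilde n_j$. Otherwise the affine function $z\cdot\tilde n_j$ is a strictly increasing function of $s=z\cdot n_j$, so it equals $\alpha s+\beta$ with $\alpha>0$. Then $m(\alpha s+\beta)-m(s)$ is constant. Since $m(s)=s^2/2+\log\sqrt{2\pi}+o(1)$ as $s\to\infty$, we get $\alpha=1$ and $\beta=0$. Thus $n_j-\tilde n_j$ is orthogonal both to the directions of $Z$ and to $\omega$, and again $n_j=\tilde n_j$. So $\tilde W^{-1}W$ is positive diagonal, and \Cref{cor:reduce} applies.

\emph{(b)} Both sensors have local $C^1$ left inverses, so $\phi$ and $\phi^{-1}$ are $C^1$ up to the boundary. The derivative $D\phi(v)$ maps the tangent cone of $\Or$ at $v$ onto the tangent cone at $\phi(v)$. Hence $\phi$ preserves the number of zero coordinates. It fixes $0$ and permutes the connected sets $E_j^\circ$. After relabelling, it preserves every face, and $D\phi(0)=\diag(\lambda_j)$ with $\lambda_j>0$.

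By \Cref{lem:faces}, the density of $P_0$ with respect to Lebesgue measure on $\Or_S^\circ$ is
\[
p_S(v)=|\det DF(v)_{SS}|\prod_{j\in S}g_j(F_j(v))\prod_{j\notin S}G_j(F_j(v)).
\]
Since $I-B$ has unit diagonal, the limits at the origin satisfy
\[
\det(I-B)_{SS}=\frac{p_S(0)\,p_\emptyset(0)^{|S|-1}}{\prod_{j\in S}p_{\{j\}}(0)} .
\]
The change-of-variables formula gives $p_S(0)=\tilde p_S(0)\prod_{j\in S}\lambda_j$. The factors $\lambda_j$ cancel in the ratio, so the two models have the same minors. \qed

\paragraph{\Cref{prop:sym}.}
Put $K=I-B$. It ranges over the bounded convex set of positive definite matrices with unit diagonal, and the requirement is that $K\Sigma K$ be diagonal. Consider $\mathcal J(K)=\tr(\Sigma^{-1}K^{-1})$ on this set. (The same program arises in differential privacy; see \citealp{Yua16}.) Its second derivative in a symmetric direction $E\ne0$ is
\[
2\tr(\Sigma^{-1}K^{-1}EK^{-1}EK^{-1})>0,
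\]
and $\mathcal J\to\infty$ at the boundary. So it has exactly one critical point. Its gradient is $-(K\Sigma K)^{-1}$, which is orthogonal to all symmetric zero-diagonal directions exactly when $K\Sigma K$ is diagonal. Finally, a symmetric $B$ with spectral radius below one satisfies $I-B\succ0$. \qed

\end{document}
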